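# High Undecidability of the F,G-Fragment of PCTL Needs Two Kinds of Probability Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chodil and Kučera proved that satisfiability is $\Sigma^1_1$-hard for the F,G-fragment of PCTL. We determine how far this can be strengthened by restricting the probability bounds. Consider F,G-formulae in negation normal form that may use $G_{=1}$ freely. If all other bounds are ${\ge}r$ with $0<r<1$, satisfiability is $\Pi^0_1$-complete. If they are all ${>}r$, it is $\Sigma^0_2$-complete. It becomes $\Sigma^1_1$-complete when these two kinds are mixed, or when either is combined with $F_{=1}$. With the bounds ${>}r$ for $0<r<1$ alone, and without $G_{=1}$, the logic has the finite model property but is still undecidable.

## 1 Introduction

Undecidable logics differ in what can still be done with them. First-order logic has a complete deductive system, whereas a logic with $\Sigma^1_1$-hard satisfiability cannot have one. It is therefore useful to know which constructs cause high undecidability. A classical answer concerns metric temporal logic, which becomes decidable when punctual time constraints are forbidden [1].

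The probabilistic logic PCTL [10] describes Markov chains by bounding the probabilities of temporal events. Chodil and Kučera [7] showed that its satisfiability problem is $\Sigma^1_1$-hard even when the only path connectives are $F$ and $G$. In negation normal form, such formulae use the invariance operator $G_{=1}$ and four further kinds of operators, where $0<r<1$ is rational:

- **S** (strict): $F_{>r}$ and $G_{>r}$;
- **N** (non-strict): $F_{\ge r}$ and $G_{\ge r}$;
- **A** (almost sure): $F_{=1}$;
- **P** (positive): $F_{>0}$ and $G_{>0}$.

The formula of [7] uses all four. We find the degree of undecidability of every combination.

**Related work.** The qualitative fragment of PCTL, which covers $G_{=1}$, A and P, is decidable [5]. Křetínský and Rotar [12] identified decidable quantitative F,G-fragments. Finite satisfiability was proved undecidable in [6], and for the F,G-fragment in [7]. Kučera [13] proved high undecidability of that fragment over binary trees with transition probabilities $1/2$.

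The result closest to our upper bounds is due to Bordais, Busatto-Gaston, Guha and Raskin [4]. They show that strategy synthesis for invariants with flat, non-strict, *step-bounded* constraints is $\Pi^0_1$-complete. Our formulae contain nested unbounded eventualities, and a limit of models may postpone these forever.

**Our contribution.** We obtain the following classification (Theorem 18).

| Kinds available besides $G_{=1}$ | Satisfiability |
|---|---|
| a subset of A, P | decidable [5] |
| N | $\Pi^0_1$-complete |
| S, with or without P | $\Sigma^0_2$-complete |
| the other nine combinations | $\Sigma^1_1$-complete |

So the theorem of [7] survives the removal of all equalities with $0<r<1$, but it fails for every single kind. The valid formulae whose only operators are $F_{>r}$ ($0\le r<1$) and $G_{>r}$ ($0<r<1$) even have a sound and complete deductive system. Theorem 19 classifies the formulae with no qualitative operators at all.

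The upper bounds rest on an acceleration lemma (Section 3). Without $F_{=1}$, a model can be made to reach its limit behaviour within a computable expected time from every state. Compactness then handles N, and relative interiors of convex sets handle S (Section 4). For the lower bounds, we simulate counter machines by linear inequalities that can all be satisfied strictly (Sections 5 and 6).

Several ingredients are borrowed. Skipping to the first witnesses of eventualities comes from [12], and paths with summable exit probabilities from [5]. Storing numbers as probabilities of reaching marked states, with a rotating phase index, comes from [7]. Prime-power codes are due to Minsky [14]. Testing equality by a square is standard for probabilistic automata, see [3].

## 2 Preliminaries

Inequalities between vectors are componentwise, $\mathbf 1$ is the all-ones vector, and $\|\cdot\|$ is the maximum norm. The symbol $\rhd$ stands for $>$ or $\ge$.

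### 2.1 The Logic

For $\Gamma\subseteq\{S,N,A,P\}$, the logic $L(\Gamma)$ is built from literals by $\wedge$, $\vee$, $G_{=1}$ and the operators of the kinds in $\Gamma$. The logic $L^-(\Gamma)$ omits $G_{=1}$. Every F,G-formula of PCTL translates into $L(S,N,A,P)$ by pushing negations inwards. We use $\Rightarrow$ only with propositional premises.

Models are countable Markov chains whose states carry atomic propositions. A run satisfies $F\psi$ if some of its states satisfies $\psi$, and $G\psi$ if all do. A state $s$ satisfies $F_{\rhd r}\psi$ if $\Pr_s(F\psi)\rhd r$, and similarly for the other operators. We discard unreachable states, so a top-level $G_{=1}\psi$ says that $\psi$ holds everywhere.

**Lemma 1.** *Let $B$ be a set of states. On almost every run $s_0,s_1,\dots$, the probability of reaching $B$ from $s_n$ tends to 1 if the run visits $B$ infinitely often, and to 0 otherwise.*

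*Proof.* Let $m\le n$. This probability lies between the conditional probabilities, given $s_0,\dots,s_n$, of visiting $B$ infinitely often and of visiting $B$ at some time $\ge m$. Apply Lévy's zero-one law and let $m\to\infty$. ∎

### 2.2 Counter Machines

A machine has finitely many locations $1,2,\dots$, counters and rules. Some rules are *accepting*. A rule has a source location, a target location and one action on a counter. The action is an increment, a decrement of a positive counter, a zero test, or a *guess*, which adds an arbitrary natural number. A *computation* is an infinite sequence of steps from $(1,0,\dots,0)$.

**Proposition 2.** *For machines without guesses, the existence of*

*(a) a computation is $\Pi^0_1$-hard;*

*(b) a computation using an accepting rule is $\Sigma^0_2$-hard;*

*(c) a computation using accepting rules infinitely often is $\Sigma^1_1$-hard.*

*For machines with guesses, the existence of a computation is $\Sigma^1_1$-hard.*

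*Proof.* Item (a) is non-halting [14], and (c) is the recurrence problem [11]. For (b), let the machine increment a counter in a loop, leave by the only accepting rule, and run a given deterministic program on the resulting number. This expresses that the program is not total.

For the last claim, add a counter to a machine from (c). Decrement it before each original rule, and apply a guess to it at the start and after each accepting rule. ∎

Fix distinct primes $\gamma_0,\gamma_1,\dots$. The *code* of a configuration $(\ell,c_1,c_2,\dots)$ is $\gamma_0^\ell\prod_j\gamma_j^{c_j}\ge2$, and $n_0$ is the initial code. Each rule from $\ell$ to $\ell'$ receives its own letters, labelled by pairs $(p,q)$:

- a *head* labelled $(\gamma_0^\ell,\gamma_0^{\ell'})$, where the first component is multiplied by $\gamma_j$ if the rule decrements $c_j$, and the second if it increments $c_j$;
- a *loop letter* $(\gamma_j,\gamma_j)$ for each counter $c_j$ that the rule does not test for zero;
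- an additional loop letter $(1,\gamma_j)$ if the rule guesses $c_j$.

A *block* $u$ consists of a head, finitely many loop letters of the same rule, and the letter $\#$, labelled $(1,1)$. Let $(p(u),q(u))$ be the componentwise product of its labels. These pairs are exactly the pairs of codes of the steps of the machine. Computations thus correspond to sequences of blocks $u_0u_1\cdots$ with $p(u_0)=n_0$ and $p(u_{j+1})=q(u_j)$.

For every integer $n\ge2$ and every $p\in\{1,2,\dots,\infty\}$ other than $n$,
$$(1/p-1/n)^2\ \ge\ n^{-6}.\tag{1}$$

## 3 Accelerating a Model

In Sections 3 and 4 we fix $\varphi\in L(S,N,P)$. Its subformulae of kinds S and N are *quantitative*. Let $\Pi$ be the set of their path formulae, and let $k$ be the number of $F$-formulae in $\Pi$. Choose a rational $\eta\in(0,1)$ such that $(1-\eta)^2$ exceeds all quantitative thresholds, and put
$$H=2+(k+1)(1+k/\eta)\,\eta^{-(k+1)}.$$

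A *type* is a set $\theta$ of subformulae that contains

- no complementary literals;
- both conjuncts of each of its conjunctions, and a disjunct of each of its disjunctions;
- the argument of each of its $G$-formulae.

The subformulae true in a state $s$ form a type $tp(s)$. We write $\theta\to\theta'$ if every $G_{=1}$-formula of $\theta$ belongs to $\theta'$.

A set $T$ of types *satisfies* $F\psi$ if some member contains $\psi$, and $G\psi$ if all members do. A non-empty $T$ is a *tail* if any two members are related by $\to$ in both directions, and $T$ satisfies the path formula of every quantitative formula in its members. We write $\theta\to T$ if $\theta\to\theta'$ for all $\theta'\in T$.

**Lemma 3.** *On almost every run, the types occurring infinitely often form a tail.*

*Proof.* The relation $\to$ holds along every path. If a quantitative $F_{\rhd r}\psi$ holds infinitely often, then so does $\psi$, by Lemma 1. If a quantitative $G_{\rhd r}\psi$ holds infinitely often, then $\psi$ fails only finitely often, again by Lemma 1. ∎

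We use vectors indexed by $\Pi\cup\{time\}$. For a type $\theta$, define the affine map $f_\theta$ by
$$f_\theta(y)_{F\psi}=\begin{cases}1&\psi\in\theta\\ y_{F\psi}&\psi\notin\theta,\end{cases}\qquad f_\theta(y)_{G\psi}=\begin{cases}y_{G\psi}&\psi\in\theta\\ 0&\psi\notin\theta,\end{cases}\qquad f_\theta(y)_{time}=1+y_{time}.$$
For a tail $T$, let $K_T$ consist of all $x\in[0,1]^\Pi\times\{0\}$ such that $x_\Phi=0$ whenever $T$ does not satisfy $\Phi$.

Let $V$ be a set of types and tails. A *solution over $V$* is a family $(Z_v)_{v\in V}$, with $Z_T\subseteq K_T$ and $Z_\theta\subseteq[0,1]^\Pi\times[0,H]$, such that every $x\in Z_\theta$ has two properties:

1. $x_\Phi\rhd r$ for each quantitative formula in $\theta$ with path formula $\Phi$ and bound $\rhd r$.
2. $x=f_\theta(y)$, where $y$ is a countable convex combination of points of the sets $Z_v$ with $\theta\to v$.

For a Markov chain $M$, let $V_M$ consist of the types of its states and the tails that arise with positive probability from some state.

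**Lemma 4.** *For every $M$ there is a solution over $V_M$ in which all sets are non-empty and all points have $x_{time}<H$.*

*Proof.* We jump from one witness of an eventuality to the next. Eventualities that are very likely have probability to spare, so we occasionally ignore them.

Let $\mathcal F=\{\psi: F\psi\in\Pi\}$. Call $\psi\in\mathcal F$ *low* at $s$ if $\Pr_s(F\psi)<1-\eta$. We define a chain on pairs $(s,O)$, where $O\subseteq\mathcal F$ is a set of obligations. A step from $(s,O)$ starts by tossing a coin that is *lucky* with probability $\eta$.

- If the coin is not lucky, $O'$ consists of all $\psi\in\mathcal F$ false at $s$.
- If it is lucky, $O'$ consists only of those among them that belong to $O$ or are low at $s$.

Then run $M$ from $s$ until the first state $t$ satisfying a member of $O'$, and move to $(t,O')$. If no such state appears, terminate in the tail of the run.

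By the strong Markov property, this process can be generated from a single run $\pi$ of $M$ and a sequence of independent coins. Its steps $0,1,\dots$ take place at times $0=t_0<t_1<\cdots$ of $\pi$.

*Expected number of steps.* A *rise* of $\psi$ is a segment of $\pi$ from a state where $\psi$ is low to a state satisfying $\psi$. The probability that $\pi$ has $n$ disjoint rises of $\psi$ is at most $(1-\eta)^n$. So the maximal number of disjoint rises of $\psi$ has expectation at most $1/\eta$.

Split the steps $1,2,\dots$ into windows of length $k+1$. Call a window lucky if all its coins are. Each of these steps fulfils and removes an obligation. In a completed lucky window, some $\psi$ is therefore fulfilled twice. It was reinserted in between by a lucky step, so it was low there. Hence the window contains a rise.

At most one started window is not completed. Thus the expected number of started lucky windows is at most $1+k/\eta$. Whether a window is started is independent of its own coins. So the expected number of started windows is at most $(1+k/\eta)\eta^{-(k+1)}$, and the expected number of steps is below $H$.

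*The solution.* Associate a vector $x$ with $(s,O)$:

- $x_{time}$ is the expected number of steps;
- $x_{F\psi}$ is the probability that some $\pi(t_j)$ satisfies $\psi$ or the final tail satisfies $F\psi$;
- $x_{G\psi}$ is the probability that all $\pi(t_j)$ satisfy $\psi$ and the final tail satisfies $G\psi$.

Let $Z_\theta$ collect these vectors for $tp(s)=\theta$, and put $Z_T=K_T$. Property 2 follows by conditioning on the first step.

For property 1, clearly $x_{G\psi}\ge\Pr_s(G\psi)$, and $x_{F\psi}=1$ if $s\models\psi$. Suppose $s\not\models\psi$. Once $\psi$ is an obligation, the next state satisfying it is not skipped. If $\psi$ is low at $s$, it surely becomes an obligation, so $x_{F\psi}\ge\Pr_s(F\psi)$. Otherwise it becomes one with probability at least $1-\eta$, independently of $\pi$. Then $x_{F\psi}\ge(1-\eta)^2$, which exceeds every threshold. ∎

## 4 Representing Models by Convex Sets

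We first turn solutions back into models. Call $V$ *admissible* if it contains all members of its tails, and every type $\theta\in V$ meets two conditions:

- if $F_{>0}\psi\in\theta$, then $\theta\to\theta'$ for some type $\theta'\in V$ containing $\psi$;
- if $G_{>0}\psi\in\theta$, then $\theta\to T$ for some tail $T\in V$ satisfying $G\psi$.

Every $V_M$ is admissible.

**Lemma 5.** *Let $Z$ be a solution over $V$ with $Z_\theta\neq\emptyset$ for some $\theta\ni\varphi$.*

*(a) If $\varphi\in L(S,N)$, then $\varphi$ has a model in which, from every state, almost every run visits only finitely many states.*

*(b) Suppose that $V$ is admissible, all $Z_v$ are non-empty, property 2 can always be met with positive weight on every $v\in V$ with $\theta\to v$, and all points of each $Z_T$ have coordinates below 1. Then $\varphi$ is satisfiable.*

*Proof.* We use pairs $(v,x)$ with $x\in Z_v$ as states. A pair $(\theta,x)$ has label $\theta$ and the transitions given by property 2. A pair $(T,x)$ is the first state of a *gadget*.

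In (a), the gadget is a deterministic cycle labelled by the members of $T$. In (b), it is an infinite path labelled cyclically by them. Choose $\delta>0$ such that $1-\delta$ exceeds all $x_\Phi$ and all quantitative thresholds. The $n$-th state of the path, $n\ge1$, leaves the path with probability $\delta2^{-n}$. If its label is $\theta$, this probability is spread evenly over fixed pairs $(v,x_v)$, one for each $v\in V$ with $\theta\to v$.

Keep the countably many states reachable from one pair whose label contains $\varphi$. An atomic proposition is true where it belongs to the label.

Let $\mu_\Phi$ be the probability that the set of labels on a run satisfies $\Phi$. A run stays in a gadget forever with probability 1 in (a), and at least $1-\delta$ in (b). So $\mu$ meets the quantitative bounds at gadget states, and $\mu_\Phi\ge x_\Phi$ at $(T,x)$.

By property 2, $x_{time}$ bounds the expected time from $(\theta,x)$ to a gadget. Hence a gadget is entered almost surely. At $(\theta,x)$, the bounded quantity $\max(0,x_\Phi-\mu_\Phi)$ is at most its average over the successors. It vanishes at gadget entries, so it vanishes at all pairs. Thus $\mu$ meets all quantitative bounds.

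By induction on formulae, every member of a label is true. For $G_{=1}$, use that all transitions respect $\to$. For $F_{>0}$ and $G_{>0}$, use the successor supplied by admissibility. ∎

We now approximate solutions from outside. For $\varepsilon\ge0$, let $B^\varepsilon_\theta$ be the polyhedron given by $x_{time}\le H-\varepsilon$ and by $x_\Phi\ge r+\varepsilon$ for the quantitative formulae in $\theta$. Given $V$, put $K^n_T=K_T$ and
$$K^0_\theta=[0,1]^\Pi\times[0,H],\qquad K^{n+1}_\theta=B^0_\theta\cap f_\theta\Big(\operatorname{conv}\bigcup_{v\in V,\ \theta\to v}K^n_v\Big).$$
These are computable rational polytopes that decrease with $n$. Let $K_\theta=\bigcap_nK^n_\theta$. By induction on $n$, every solution over a subset of $V$ has $Z_v\subseteq K_v$. Furthermore,
$$K_\theta=B^0_\theta\cap f_\theta(C_\theta),\qquad\text{where } C_\theta=\operatorname{conv}\bigcup_{v\in V,\ \theta\to v}K_v.\tag{2}$$
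The inclusion $\supseteq$ is immediate. For $\subseteq$, represent the point at each stage $n$ using one point and one weight per non-empty $K^n_v$, and pass to a convergent subsequence.

**Proposition 6.** *Satisfiability for $L(N)$ is in $\Pi^0_1$.*

*Proof.* Let $V$ contain all types and tails. We show that $\varphi$ is satisfiable iff for every $n$, some $\theta\ni\varphi$ has $K^n_\theta\ne\emptyset$. Necessity follows from Lemma 4. Conversely, compactness gives $K_\theta\neq\emptyset$ for some $\theta\ni\varphi$. As all bounds are non-strict, (2) says that $K$ is a solution. Apply Lemma 5(a). ∎

For strict bounds we use three facts about the relative interior of non-empty convex sets in finite dimension [16, §6]:

- If $f$ is affine, then $\operatorname{ri}f(C)=f(\operatorname{ri}C)$.
- If $C$ meets the interior of $B$, then $\operatorname{ri}(B\cap C)=\operatorname{int}B\cap\operatorname{ri}C$.
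- The set $\operatorname{ri}\operatorname{conv}(C_1\cup\dots\cup C_m)$ consists of the convex combinations $\sum\lambda_ix_i$ with $x_i\in\operatorname{ri}C_i$ and all $\lambda_i>0$.

**Proposition 7.** *Satisfiability for $L(S,P)$ is in $\Sigma^0_2$. Every satisfiable formula of $L(S)$ has a model as in Lemma 5(a).*

*Proof.* We show that $\varphi$ is satisfiable iff there are a rational $\varepsilon>0$ and an admissible $V$ containing a type with $\varphi$ such that
$$K^n_\theta\cap B^\varepsilon_\theta\ne\emptyset\quad\text{for all $n$ and all types $\theta\in V$.}$$
Given a model $M$, take $V=V_M$ and one point of each set $Z_\theta$ from Lemma 4. These finitely many points meet their bounds strictly, which gives $\varepsilon$.

Conversely, by compactness each $K_\theta$ meets $B^\varepsilon_\theta\subseteq\operatorname{int}B^0_\theta$. By (2) and the first two facts,
$$\operatorname{ri}K_\theta=\operatorname{int}B^0_\theta\cap f_\theta(\operatorname{ri}C_\theta).$$
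By the third fact, the sets $Z_v=\operatorname{ri}K_v$ form a solution with all the properties required in Lemma 5(b). For $\varphi\in L(S)$, Lemma 5(a) applies too. ∎

## 5 Expressing Linear Recurrences

### 5.1 Linear tests

Fix a finite ordered set $\Lambda$ of propositions called *colours*. Let $leaf$ be their disjunction, and call the states satisfying it *leaves*. The colour of a run is the least colour occurring infinitely often on it, or the least element of $\Lambda$ if there is none. It does not depend on any finite prefix. For $\ell:\Lambda\to\mathbb Q$, let $E_s\ell$ be the expected value of $\ell$ at the colour of a run from $s$.

To test the sign of $E_s\ell$, scale $\ell$ by a positive factor to make it integral. Choose a positive integer $L\ge\max|\ell|$ and fresh propositions $c_1,\dots,c_{2L}$, called *bits*. Put
$$[\ell\rhd0]\ \equiv\ \bigwedge_{j=1}^{2L}G_{\rhd1/2}(leaf\Rightarrow c_j).$$
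Other affine inequalities, and vectors of them, are abbreviations for such tests.

Let $Base$ be the conjunction of $F_{\rhd1/2}\,leaf$ with two propositional requirements:

- at most one colour or node proposition (see Section 5.2) holds;
- for every test in use, a leaf of colour $\lambda$ carries exactly $L+\ell(\lambda)$ of its bits.

**Lemma 8.** *(a) If $Base$ holds everywhere and $s\models[\ell\rhd0]$, then $E_s\ell\rhd0$.*

*(b) Consider a chain that meets the first requirement, and whose leaves are absorbing and reached almost surely. Its leaves can be split into copies with bits so that $Base$ holds everywhere, and a non-leaf state satisfies $[\ell\rhd0]$ iff $E_s\ell\rhd0$.*

*Proof.* (a) By Lemma 1, almost every run visits leaves infinitely often. Such a run contains a leaf of its own colour $\lambda$, so it satisfies at most $L+\ell(\lambda)$ of the $2L$ path formulae. Summing their probabilities gives $L+E_s\ell\rhd L$.

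(b) Split each leaf evenly over all permitted choices of bits. Each path formula then has probability $(L+E_s\ell)/(2L)$. ∎

### 5.2 Nodes and combs

Fix a finite alphabet with a relation saying which letters may follow which. A word respecting it is *legal*. For a dimension $D$, let
$$\Lambda=\{-12,0,12\}^D\times\{-12,0,12\}^D\times\{0,1\},$$
with components $z^0$, $z^1$ and $flag$.

A *node* is a state satisfying a node proposition $(\sigma,i)$, where $\sigma$ is a letter and $i\in\{0,1\}$. Let $Next_{\sigma,i}$ be the disjunction of all $(\sigma',1-i)$ such that $\sigma'$ may follow $\sigma$. For a node $s\models(\sigma,i)$, put
$$x(s)=E_sz^i,\qquad y(s)=E_sz^{1-i}.$$
Let $W(s,t)$ be the probability that $t$ is the first state satisfying $Next_{\sigma,i}$ on a run from $s$.

A *comb* for a legal word $\sigma_0\sigma_1\cdots$ has nodes $s_k\models(\sigma_k,k\bmod2)$. Each $s_k$ moves either to $s_{k+1}$ or to absorbing leaves, whose bits are supplied by Lemma 8(b). We can give each $z^i$ any mean in $[-12,12]^D$ over the leaves of $s_k$.

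### 5.3 Recurrences without $F_{=1}$

Suppose that each letter has a rational affine map $h_\sigma(y)=M_\sigma y+b_\sigma$, where $M_\sigma$ is a non-negative matrix. Put
$$Step\equiv Base\wedge\bigwedge_{\sigma,i}\Big((\sigma,i)\Rightarrow F_{\rhd1/2}\,Next_{\sigma,i}\wedge\big[z^i\rhd h_\sigma(2z^{1-i}+12\cdot\mathbf 1)\big]\Big).$$
Let $Q(s,t)=W(s,t)/\sum_{t'}W(s,t')$. When $Step$ holds everywhere, $Q$ is a Markov chain on the nodes.

**Lemma 9.** *(a) If $Step$ holds everywhere, every node $s$ with letter $\sigma$ satisfies $x(s)\ge h_\sigma\big(\sum_tQ(s,t)x(t)\big)$.*

*(b) If $x_k\in[-2,2]^D$ and $x_k\rhd h_{\sigma_k}(x_{k+1})$ along a legal word, then some comb for it satisfies $Step$ everywhere and has $x(s_k)=x_k$.*

*Proof.* We write $12$ for $12\cdot\mathbf 1$.

(a) Since $z^{1-i}+12\ge0$, we have
$$y(s)+12\ \ge\ \sum_tW(s,t)(x(t)+12)\ \ge\ \tfrac12\sum_tQ(s,t)(x(t)+12).$$
Hence $2y(s)+12\ge\sum_tQ(s,t)x(t)$. Now use Lemma 8(a) and the monotonicity of $h_\sigma$.

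(b) Let $s_k$ move to $s_{k+1}$ with probability $\rho_k$, and let $i=k\bmod 2$. On the leaves of $s_k$, put $z^{1-i}=-12$ and give $z^i$ the mean $\mu_k$ defined by
$$x_k=(1-\rho_k)\mu_k+\rho_k\big(\rho_{k+1}(x_{k+2}+12)-12\big).$$
The vectors $x(s_k)$ satisfy the same recurrence. It has a unique bounded solution for $\rho_k\le3/4$, so $x(s_k)=x_k$.

If all $\rho_k=1/2$, then $\mu_k=2x_k-x_{k+2}/2+6\cdot\mathbf 1\in[1,11]^D$ and $2y(s_k)+12=x_{k+1}$. This settles the non-strict case. In the strict case, take each $\rho_k>1/2$ so close to $1/2$ that the means stay in range and the inequality at $s_k$ stays strict. ∎

### 5.4 Recurrences with $F_{=1}$

Now suppose that each letter has a rational matrix $M_\sigma$ with arbitrary signs. Let $Zero^i$ be the disjunction of the colours with $z^i=0$. Put
$$Step^A\equiv Base\wedge\bigwedge_{\lambda\in\Lambda}(\lambda\Rightarrow G_{=1}\lambda)\wedge\bigwedge_{\sigma,i}\Big((\sigma,i)\Rightarrow F_{=1}(Next_{\sigma,i}\vee Zero^{1-i})\wedge[z^i\rhd M_\sigma z^{1-i}]\Big).$$

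**Lemma 10.** *(a) If $Step^A$ holds everywhere, every node $s$ with letter $\sigma$ satisfies $x(s)\ge M_\sigma\sum_tW(s,t)x(t)$. Moreover, $\sum_tW^k(s,t)\to0$ as $k\to\infty$.*

*(b) Suppose that $\xi_k\rhd M_{\sigma_k}\xi_{k+1}$ along a legal word, $\xi_k\to0$, and $\sum_k\|\xi_k-\xi_{k+2}\|<1$. Then some comb for the word satisfies $Step^A$ everywhere, has $x(s_0)=\xi_0$, and has each $x(s_k)$ equal to a positive multiple of $\xi_k$.*

*Proof.* (a) Almost every run from $s$ that avoids $Next_{\sigma,i}$ has a colour with $z^{1-i}=0$. So $y(s)=\sum_tW(s,t)x(t)$, and Lemma 8(a) applies. Almost every run reaches a leaf and visits no node afterwards, which gives the limit.

(b) Choose positive numbers $l_k\ge\|\xi_k-\xi_{k+2}\|$ with sum 1, and let $w_k=\sum_{m\ge k}l_m$. Let $s_k$ move to $s_{k+1}$ with probability $w_{k+1}/w_k$. For $i=k\bmod 2$, put $z^{1-i}=0$ on its leaves and give $z^i$ the mean $(\xi_k-\xi_{k+2})/l_k$. Telescoping yields $w_kx(s_k)=\xi_k$ and $w_ky(s_k)=\xi_{k+1}$. ∎

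The next lemma turns exact solutions of either kind of recurrence into strict ones.

**Lemma 11.** *For any $D\times D$ matrices $M_k$ and numbers $\delta_k>0$, there are vectors $\zeta_k$ with $\|\zeta_k\|\le\delta_k$ and $\zeta_k>M_k\zeta_{k+1}$. If the matrices are non-negative, then also $\zeta_k>0$.*

*Proof.* Put $\zeta^m_k=M_k\cdots M_{m-1}\mathbf 1$ for $k\le m$, and $\zeta^m_k=0$ for $k>m$. Choose $\varepsilon_m>0$ with $\varepsilon_m\|\zeta^m_k\|\le2^{-m-1}\delta_k$ for all $k\le m$. Then $\zeta=\sum_m\varepsilon_m\zeta^m$ satisfies $\zeta_k=M_k\zeta_{k+1}+\varepsilon_k\mathbf 1$. ∎

## 6 Simulating Counter Machines

A formula constrains only averages over successors, so a model may mix correct and incorrect continuations. In [7], this is prevented by placing codes at the vertices of a convex set and imposing equalities. We instead bound the mean squared deviation from the correct code.

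In a test at a node $(\sigma,i)$, names of coordinates refer to $z^i$. We write $node\Rightarrow\chi$ for the conjunction of the corresponding requirements over all $(\sigma,i)$.

### 6.1 Machines without guesses

Legal words follow the syntax of blocks, with $\#$ followed by a head. A legal word may also end in an infinite block. All letters except $\#$ have $p,q\ge2$, so we can choose an integer $C$ with $q^7\le p^C$ for all letters. The maps $h_\sigma$ on vectors $(a,b,e_0,e_1,e_2,d,g)$ are as follows, where $e=e_0+2e_1+e_2$.

| Letter | $a$ | $b$ | $e_0$ | $e_1$ | $e_2$ | $d$ | $g$ |
|---|---|---|---|---|---|---|---|
| head or loop $(p,q)$ | $a/p$ | $b/p^2$ | $e_0/q$ | $e_1/q^2$ | $e_2/q^3$ | $q^Cd$ | $g/2$ |
| $\#$ | $-1$ | $1$ | $b$ | $a$ | $1$ | $d+e$ | $g/2$ |

For the head of an accepting rule, the last entry is $-1$ instead. Intuitively, $e$ measures the mismatch between the next two blocks, $d$ amplifies later mismatches, and $-g$ rewards acceptance. Put
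$$Dev_n=b+2a/n+1/n^2,\qquad Err_n=n^6Dev_n+n^C(e+d),$$
$$Inv\equiv Step\wedge(node\Rightarrow[d\rhd0]).$$
For a node $s$, expressions such as $Err_n(s)$ are evaluated at $x(s)$.

**Lemma 12.** *Let $Inv$ hold everywhere, and consider the word generated by $Q$ from a node $s$.*

*(a) The word contains an accepting head with probability at least $-g(s)$.*

*(b) Let $s$ be a head node and $n\ge2$. With probability at least $1-Err_n(s)$, the word is a sequence of finite blocks $u_0u_1\cdots$ with $p(u_0)=n$ and $p(u_{j+1})=q(u_j)$ for all $j$.*

*Proof.* (a) Iterate Lemma 9(a) up to the first accepting head. After $k$ iterations, the remainder has absolute value at most $12\cdot2^{-k}$.

(b) Let $(p,q)$ belong to the first block, with $p=\infty$ if it is infinite, and let $t$ be the next head node. Expectations involving $t$ are taken over the event that the block is finite. Inside a block, the first five coordinates are multiplied by at most $1/2$ per letter. So the remainders vanish when we iterate Lemma 9(a), and
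$$Dev_n(s)\ge E\big[(1/p-1/n)^2\big],\qquad e(s)\ge E\big[Dev_q(t)/q\big].$$
In particular, $Dev_n$ and $e$ are non-negative at all head nodes. As $d\ge0$ at all nodes, iteration also gives
$$d(s)\ge E\big[q^C(e(t)+d(t))\big].$$

We show by induction on $j$, for all $s$ and $n$, that a failure within the first $j$ blocks has probability at most $Err_n(s)$. For $j=0$ this holds since $Err_n(s)\ge0$. For $j+1$, the probability is at most
$$\Pr(p\ne n)+E\big[Err_q(t);\ p=n\big].$$
The first term is at most $n^6Dev_n(s)$ by (1). When $p=n$ we have $q^6\le n^C/q$, so the second term is at most $n^Ce(s)+d(s)$. ∎

Let $Start$ say that $(\sigma,0)$ holds for some head $\sigma$. In the following formulae, $\rhd$ in $Inv$ is $>$ for $\varphi_2$, and $\ge$ for the others.
$$\begin{aligned}
\varphi_1&\equiv Start\wedge[Err_{n_0}\le0]\wedge G_{=1}Inv&&\in L(N),\\
\varphi_2&\equiv Start\wedge[Err_{n_0}+g<0]\wedge G_{=1}Inv&&\in L(S),\\
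\varphi_3&\equiv\varphi_1\wedge G_{=1}(node\Rightarrow[g<0])&&\in L(S,N),\\
\varphi_4&\equiv\varphi_1\wedge G_{=1}\big(node\Rightarrow[g+flag\le0]\wedge G_{>0}(leaf\Rightarrow flag{=}1)\big)&&\in L(N,P).
\end{aligned}$$

**Proposition 13.** *The formula $\varphi_1$ is satisfiable iff the machine has a computation. The formula $\varphi_2$ is satisfiable iff some computation uses an accepting rule. Each of $\varphi_3,\varphi_4$ is satisfiable iff some computation uses accepting rules infinitely often.*

*Proof.* We apply Lemma 12. In a model of $\varphi_1$, almost every generated word is a computation. In a model of $\varphi_2$, acceptance is more probable than failure, so some word accepts and does not fail.

In a model of $\varphi_3$ or $\varphi_4$, every node has $g<0$. Hence every finite $Q$-path from the initial node can be prolonged to a further accepting head. Such a path has positive probability, so it spells a prefix of a computation. Prolonging repeatedly gives the required computation.

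Conversely, take the word of a suitable computation. At position $k$, let $(p,q)$ be the product of the labels from $k$ to the end of the current block. Let $p'=p(u)$ for the next block $u$, and put
$$x_k=\Big(-\frac1p,\ \frac1{p^2},\ \frac1{q\,p'^2},\ -\frac1{q^2p'},\ \frac1{q^3},\ 0,\ g_k\Big).$$
Here $g_k=-2^{-m}$ if the next accepting head is $m\ge0$ positions ahead, and $g_k=0$ if there is none. At heads, $p'=q$ and thus $e=0$. It follows that $x_k=h_{\sigma_k}(x_{k+1})$, and $Err_{n_0}(x_0)=0$.

Lemma 9(b) now gives models of $\varphi_1$ and $\varphi_3$. For $\varphi_4$, also set $flag=1$ on a fraction $\min_{m\le k}|g_m|$ of the leaves of $s_k$. For $\varphi_2$, first add a small $\zeta$ from Lemma 11. This makes the recurrence strict and $d$ positive, and it preserves $Err_{n_0}+g<0$ at position 0. ∎

### 6.2 Machines with guesses

An unbounded guess can outgrow any fixed amplification per letter. With $F_{=1}$, we can instead multiply a vector by an arbitrary finite factor, by repeated addition. We add a letter $*$, where $\#$ is followed by $*$, and $*$ is followed by $*$ or a head.

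Vectors are now pairs $(X,Y)$ with
$$X=(a_0,a_1,a_2,e,g),\qquad Y=(a_0,a_1,a_2,e_0,e_1,e_2,g).$$
We use three linear maps:

- $\overline Y=(a_0,a_1,a_2,e_0+2e_1+e_2,g)$;
- $\Delta_{p,q}Y$ divides $a_j$ by $p^jq^6$, $e_j$ by $q^j$, and $g$ by $q^6$;
- $JX=(-g,\ g,\ -g,\ a_2+e,\ a_1,\ a_0,\ g)$.

The matrices are given by
$$M_*(X,Y)=(X+\overline Y,\,Y),\qquad M_{(p,q)}(X,Y)=(0,\Delta_{p,q}Y),\qquad M_\#(X,Y)=(0,JX),$$
where the middle one is used for heads and loop letters. From now on, names of coordinates refer to $X$. In this subsection, put
$$Dev_n(X)=a_2+2a_1/n+a_0/n^2,\qquad Err_n(X)=Dev_n(X)+e+g/n^6.$$
For a block $u$ with pair $(p,q)$, let
$$Back_u(X)=\overline{\Delta_{p,q}JX}=\Big(\frac{-g}{q^6},\ \frac{g}{pq^6},\ \frac{-g}{p^2q^6},\ Dev_q(X)+e,\ \frac g{q^6}\Big).$$
Then
$$Dev_n(Back_u(X))=-g\,q^{-6}(1/p-1/n)^2,\tag{3}$$
$$Err_n(Back_u(X))=-g\,q^{-6}\big((1/p-1/n)^2-n^{-6}\big)+Dev_q(X)+e.\tag{4}$$
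Define
$$\varphi_5\equiv(*,0)\wedge\big[-Err_{n_0}\rhd n_0^{-6}/400\big]\wedge G_{=1}\Big(Step^A\wedge\bigwedge_i\big((*,i)\Rightarrow[-g\rhd0]\wedge[e\rhd0]\big)\Big).$$
Depending on $\rhd$, this formula belongs to $L(S,A)$ or to $L(N,A)$.

**Lemma 14.** *Let $Step^A$ hold everywhere, and let $\lambda$ be a linear form with non-negative coefficients. If $\lambda(X(s))<0$ at some $*$-node $s$, then $\lambda(Back_u(X(t)))<0$ for some block $u$ and some $*$-node $t$.*

*Proof.* Suppose that there are no such $u$ and $t$. From a head node, iterate Lemma 10(a) to the end of the block. The diagonal factors lie in $(0,1]$, the vectors are bounded, and the weight of unfinished paths tends to zero. Hence $\lambda(\overline Y)\ge0$ at every head node. Also $X\ge0$ there.

At a $*$-node, $\lambda(\overline Y)$ is at least its $W$-weighted sum over the successors, which are $*$-nodes or heads. Iterating gives $\lambda(\overline Y)\ge0$ at all $*$-nodes. Consequently, $\lambda(X)$ at a $*$-node is also at least its weighted sum over the successors. Iterating again gives $\lambda(X(s))\ge0$. ∎

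**Proposition 15.** *For both choices of $\rhd$, the formula $\varphi_5$ is satisfiable iff the machine has a computation.*

*Proof.* In a model, all $*$-nodes have $g\le0$ and $e\ge0$. By (3) and Lemma 14, they also have $Dev_n\ge0$ for every $n$.

Call a code $n$ *live* if some $*$-node has $Err_n<0$. The initial code is live. If $n$ is live, Lemma 14 gives $u$ and $t$ for which (4) is negative at $X=X(t)$. This forces $(1/p-1/n)^2<n^{-6}$, so $p=n$ by (1). Then (4) and $g\le0$ give
$$Err_q(X)\le Dev_q(X)+e+g\,q^{-6}n^{-6}<0.$$
So every live code has a live successor, and there is a computation.

Conversely, let $u_0,u_1,\dots$ be the blocks of a computation with codes $n_0,n_1,\dots$. *Round* $j$ consists of $2n_{j+1}^6$ stars followed by $u_j$. Put
$$\kappa_j=2^{-j}/200,\qquad X_j=\kappa_j\,(1,\,-1/n_j,\,1/n_j^2,\,0,\,-1).$$
Then $X_j=2n_{j+1}^6\,Back_{u_j}(X_{j+1})$. As $M_\#$ reads only $X$, we obtain a sequence $\xi_k=M_{\sigma_k}\xi_{k+1}$ whose $X$-part at the start of round $j$ is $X_j$.

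Within round $j$, each of the 12 coordinates is monotone, keeps its sign, and is bounded by $\kappa_j$ in absolute value. Including the jump to the next round, it varies by at most $3\kappa_j$. Hence
$$\sum_k\|\xi_k-\xi_{k+2}\|\le2\cdot12\cdot3\sum_j\kappa_j=0.72.$$
At stars we have $g<0$ and $e=0$, and initially $-Err_{n_0}=n_0^{-6}/200$. So Lemma 10(b) settles the non-strict case.

In the strict case, add a sequence $\zeta=\sum_m\varepsilon_m\zeta^m$ from Lemma 11. If it is small enough, all requirements hold except possibly $e>0$ at stars, which we now check.

Each $\zeta^m$ satisfies $\zeta^m_k\ge M_{\sigma_k}\zeta^m_{k+1}$, and all matrices except $M_\#$ are non-negative. Let $X$ be its $X$-part at the $l$-th last star of round $j$, and let $X'$ be its $X$-part at the start of round $j+1$. Then
$$X\ge l\cdot Back_{u_j}(X').$$
By (3), $Dev_{n_j}(X)\ge0$. The same holds in the next round, so
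$$e(X)\ge l\big(Dev_{n_{j+1}}(X')+e(X')\big)\ge l\,e(X').$$
Since $\zeta^m$ is eventually zero, it has $e\ge0$ at all stars. As $\zeta^k_k=\mathbf 1$, the sum $\zeta$ has $e\ge\varepsilon_k>0$ at every star position $k$. ∎

## 7 Extension to Formulae without $G_{=1}$

With non-strict bounds, invariance is easily replaced. The formulae $\varphi_1$ and $\varphi_3$ can be written as $Init\wedge G_{=1}\chi$, where $\chi$ implies $Base$ and there is no other $G_{=1}$. For a fresh proposition $c$, replace $G_{=1}\chi$ by
$$G_{\ge1/2}\big(\chi\wedge(leaf\Rightarrow c)\big)\ \wedge\ G_{\ge1/2}\big(\chi\wedge(leaf\Rightarrow\neg c)\big).\tag{5}$$
A run satisfying both path formulae satisfies $G\,Base$ and visits no leaf. By Lemma 1, such runs have probability zero, so (5) implies $G_{=1}\chi$. Our combs satisfy (5) once their leaves are split evenly according to $c$.

With strict bounds, removing $G_{=1}$ lowers the degree.

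**Proposition 16.** *Every satisfiable formula of $L^-(S)$ has a finite model.*

*Proof.* Take a model $M$ from Proposition 7 and enumerate its states. Let $M_n$ keep the first $n$ states and redirect all transitions leaving them to a sink. We claim that a subformula true at $s$ in $M$ is true at $s$ in $M_n$ for all large $n$.

We use induction, where only $F_{>r}\psi$ and $G_{>r}\psi$ need an argument. Almost every run visits finitely many states. So for some $m$, the runs from $s$ that satisfy the path formula and stay within the first $m$ states have probability above $r$. For large $n$, all of these $m$ states that satisfy $\psi$ in $M$ also do so in $M_n$. The same runs then witness the bound in $M_n$. ∎

**Proposition 17.** *Satisfiability for $L^-(S)$ is $\Sigma^0_1$-hard.*

*Proof.* A probabilistic automaton consists of rational stochastic matrices $A_\sigma$, a rational initial distribution $\alpha$, and a vector $\beta\in\{0,1\}^D$. The halting problem reduces to the existence of a word $w$ with $\alpha A_w\beta>1/2$ [8, 15]. With $b=\frac12\mathbf 1-\beta$, this condition reads $\alpha A_wb<0$.

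Add a letter $stop$ and make all words legal. Consider the strict formula $Step$ for $h_\sigma(y)=A_\sigma y/4$ and $h_{stop}(y)=b$. We cannot require $Step$ everywhere, so we charge for its failure. Let $\nu(s)$ be the probability of reaching a state violating $Step$. A node is now a state together with one node proposition that it satisfies.

The counting argument of Lemma 8(a) applies to almost all runs on which $Step$ never fails. Hence a test true at $s$ gives $E_s\ell\ge-2L\nu(s)$. As in Lemma 9(a), we can compute from the tests in $Step$ an integer $C\ge12$ such that every node satisfying $Step$ has
$$x(s)\ge h_\sigma\Big(\sum_tQ(s,t)x(t)\Big)-C\nu(s)\mathbf 1,\qquad \sum_tQ(s,t)\nu(t)\le2\nu(s).\tag{6}$$
Choose an integer $m>0$ that makes $\ell=-m\,\alpha z^0$ integral. Introduce bits for $\ell$ with $L\ge\max|\ell|+2mC$, and put
$$\varphi_6\equiv\bigvee_\sigma(\sigma,0)\ \wedge\ \bigwedge_{j=1}^{2L}G_{>1/2}\big(Step\wedge(leaf\Rightarrow c_j)\big).$$

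Suppose that $\alpha A_wb<0$. The exact solution along $w\,stop\,stop\cdots$ has $\alpha x_0=4^{-|w|}\alpha A_wb<0$. Lemmas 11 and 9(b) give a model of $\varphi_6$.

Conversely, let $s\models\varphi_6$. A run on which $Step$ fails satisfies none of the $2L$ path formulae, and $0\le L+\ell-2mC$. Summing probabilities therefore gives $\alpha x(s)+2C\nu(s)<0$. Let $\iota$ be the infimum of
$$\alpha A_wx(t)+2C\nu(t)$$
over all words $w$ of the automaton and all nodes $t$. It is finite and negative.

Assume that $\alpha A_wb\ge0$ for all $w$. If $t$ violates $Step$, the expression is at least $-12+2C>0$. Otherwise (6) shows that it is non-negative when $t$ has the letter $stop$, and at least $\iota/4$ for the other letters. Hence $\iota\ge\iota/4$, a contradiction. ∎

## 8 The Classification Results

**Theorem 18.** *Let $\Gamma\subseteq\{S,N,A,P\}$. Satisfiability for $L(\Gamma)$ is*

1. *decidable if $\Gamma\subseteq\{A,P\}$;*
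2. *$\Pi^0_1$-complete if $\Gamma=\{N\}$;*
3. *$\Sigma^0_2$-complete if $\Gamma=\{S\}$ or $\Gamma=\{S,P\}$;*
4. *$\Sigma^1_1$-complete otherwise.*

*Proof.* Item 1 is from [5]. Items 2 and 3 follow from Propositions 2, 6, 7 and 13. In item 4, $\Gamma$ includes one of $\{S,N\}$, $\{N,P\}$, $\{S,A\}$ and $\{N,A\}$, so hardness follows from Propositions 2, 13 and 15.

For membership in $\Sigma^1_1$, code a countable chain and a labelling of its states with subformulae by a function $\mathbb N\to\mathbb N$. Correctness of the labelling is an arithmetical property of the code. ∎

**Theorem 19.** *Satisfiability is $\Sigma^0_1$-complete for $L^-(S)$, $\Pi^0_1$-complete for $L^-(N)$, and $\Sigma^1_1$-complete for $L^-(S,N)$. For $L^-(S)$, it coincides with finite satisfiability.*

*Proof.* The existence of a model with a given number of states is expressible in the decidable first-order theory of the reals. So the claims about $L^-(S)$ follow from Propositions 16 and 17. The others follow from Theorem 18 and the replacement (5). ∎

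**Corollary 20.** *Consider the formulae built from literals by $\wedge$, $\vee$, $F_{>r}$ with $0\le r<1$, and $G_{>r}$ with $0<r<1$. Their validity problem is $\Sigma^0_1$-complete. It becomes $\Pi^1_1$-complete when $G_{>0}$ is also allowed.*

*Proof.* The negations of these formulae are, in normal form, exactly $L(N)$ and $L(N,A)$, respectively. ∎

In the first case, Proposition 6 supplies a sound and complete deductive system. A proof of $\psi$ is a finite list of the polytopes $K^n_\theta$ for $\neg\psi$, ending at a stage where those of all types containing $\neg\psi$ are empty.

## 9 Conclusions

In the F,G-fragment, strict and non-strict quantitative bounds are each undecidable on their own, but each needs a second kind of bound to leave the arithmetical hierarchy.

The upper bounds depend on the absence of a next-step operator. In $Step^A$, the operator $F_{=1}$ can be replaced by the next-step operator $\mathbf X_{=1}$, since this strengthens the formula and our combs still satisfy it. So adding $\mathbf X_{=1}$ to $L(S)$ or to $L(N)$ already gives $\Sigma^1_1$-hardness.

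We have not classified the fragments in which $F$ and $G$ receive different kinds of quantitative bounds. The combination of $F_{>r}$, $G_{\ge r}$ and $G_{=1}$ is a natural next case.
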